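# The Complexity of Policy Optimization with Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent is used to adapt policy gradient methods to non-Euclidean geometry. This paper determines, up to logarithmic factors, how many iterations the best mirror map needs to reach a gradient of size $\epsilon$ under the standard step-size condition. For non-convex objectives on $\mathbb R^d$ that are smooth in $\ell_p$, $1<p<2$, the answer is $\min\{d^{2/p-1}\epsilon^{-2},\epsilon^{-2/(p-1)}\}$, whereas steepest ascent needs $\mathcal O(\epsilon^{-2})$. For $p=1$, the geometry given by coordinatewise bounds on the policy, every mirror map needs $\exp(\Omega(1/\epsilon))$ iterations in high dimension. With a constant step size, this holds without strong convexity and without any restriction on the step. We also prove that single-trajectory mirror descent converges for every strongly convex mirror map of quadratic growth, and that the growth exponent $2$ cannot be increased.

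## 1 Introduction

In convex optimization, a suitable mirror map can replace a polynomial dependence on dimension by a logarithmic one [Nemirovsky and Yudin, 1983]. For broad classes of online convex problems, some mirror map is nearly optimal among all algorithms [Srebro et al., 2011]. Yang et al. [2022] seek this benefit for non-convex policy optimization with stochastic mirror descent (SMD). They observe gains from $\ell_p$ mirror maps in experiments, and they ask under what conditions single-trajectory SMD converges.

However, their guarantees and the later general theory [Zhang and He, 2018; Fatkhullin and He, 2024] measure stationarity by quantities that depend on the mirror map. Such a quantity can be small merely because the map responds weakly to the gradient. This leaves two questions. **1)** How fast can the best mirror map make the policy gradient itself small? **2)** Which mirror maps make it small at all?

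We prove a lower bound against every mirror map (Theorem 1), with no assumption of symmetry, separability or twice differentiability. We match it by an analysis of the $p$-norm map (Theorem 2). The resulting complexity (Theorem 3) shows that a dimension-free $\mathcal O(\epsilon^{-2})$ rate is possible only for $p=2$. For $p=1$ and $\epsilon\lesssim1/\log d$, no mirror map improves on ordinary gradient ascent by more than logarithmic factors, although greedy coordinate ascent saves a factor $d$. Thus the universality of mirror descent does not extend to non-convex problems.

We answer the second question by a growth condition on the mirror map (Theorem 4). It requires neither bounded iterates nor a Lipschitz gradient of the map, and its exponent is sharp.

## 2 Background and Stochastic Mirror Descent

Consider an episodic Markov decision process with at most $H$ decisions per trajectory $\tau$ and return $|R(\tau)|\le\bar R$. For a policy $\pi_\theta$, $\theta\in\mathbb R^d$, let $J(\theta)=\mathbb E_{\tau\sim\pi_\theta}R(\tau)$. The estimator
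$$g(\tau|\theta)=R(\tau)\sum_t\nabla\log\pi_\theta(a_t|s_t)$$
is unbiased for $\nabla J(\theta)$.

**Assumption 1** [Papini et al., 2018; Yang et al., 2022]. For all $s,a,\theta,i,j$, we have $|\partial_i\log\pi_\theta(a|s)|\le G$ and $|\partial_i\partial_j\log\pi_\theta(a|s)|\le F$.

Throughout, $1/p+1/q=1$. Call $J$ *$L$-smooth* if $\|\nabla J(\theta)-\nabla J(\theta')\|_q\le L\|\theta-\theta'\|_p$, and call $\sup J-\inf J$ its *range*. Let $\mathcal F_p(L,\Delta)$ consist of the $L$-smooth functions with range at most $\Delta$. Their gradients satisfy $\|\nabla J\|_q\le\sqrt{2L\Delta}$. A point is *$\epsilon$-stationary* if $\|\nabla J(\theta)\|_q\le\epsilon$. We write
$$K=L\Delta/\epsilon^2 .$$

Assumption 1 bounds each entry of $\nabla^2J$ by $L=\bar R(H^2G^2+HF)$. Hence $J\in\mathcal F_1(L,2\bar R)$ in every dimension. The Euclidean smoothness constant can be $d$ times larger.

### 2.1 SMD and Mirror Maps

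**Definition 1.** A *mirror map* is a continuously differentiable, strictly convex, superlinear function $\psi:\mathbb R^d\to\mathbb R$. It is *$\zeta$-strongly convex* if $\langle\nabla\psi(x)-\nabla\psi(x'),x-x'\rangle\ge\zeta\|x-x'\|_p^2$.

The inverse of $\nabla\psi$ is the continuous map $\nabla\psi^*$, where $\psi^*$ is the convex conjugate. Under strong convexity it is $1/\zeta$-Lipschitz from $\ell_q$ to $\ell_p$. With $D_\psi$ the Bregman distance, the update is
$$\theta_{k+1}=\arg\min_\theta\Big\{\langle-g_k,\theta\rangle+\frac1{\alpha_k}D_\psi(\theta,\theta_k)\Big\}
\iff\nabla\psi(\theta_{k+1})=\nabla\psi(\theta_k)+\alpha_kg_k.\tag{1}$$

A *method* is a choice of $\psi$, $\theta_1$ and positive step sizes $(\alpha_k)$. It may depend on $p,d,L,\Delta,\epsilon$, but not otherwise on the objective or the policy class. It is *standard* if $\psi$ is $\zeta$-strongly convex and $\alpha_k\le\zeta/L$ for some $\zeta>0$. This is the step-size regime of Ghadimi et al. [2016] and Yang et al. [2022].

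Two baselines follow from the smoothness inequality. Steepest ascent maximizes $\langle\nabla J(\theta_k),\theta\rangle-\frac L2\|\theta-\theta_k\|_p^2$. It gains at least $\|\nabla J(\theta_k)\|_q^2/(2L)$ per step, so it needs at most $2K+1$ iterates. Ordinary gradient ascent is standard with $\zeta=\min\{1,d^{1-2/p}\}$ and $\alpha_k=\zeta/L$. It gains at least $\zeta\|\nabla J(\theta_k)\|_2^2/(2L)$ per step, so the number of iterates it needs is at most
$$2Kd^{|1-2/p|}+1.\tag{2}$$

### 2.2 From Objectives to Policies

Every twice differentiable $J\in\mathcal F_p(L,\Delta)$ is, up to a constant, the return of a bandit. Shift $J$ so that $|J|\le\Delta/2$, and take $R\ge\Delta$. Give action $a\in\{-1,1\}$ the reward $aR$, and set
$$\pi_\theta(a)=\tfrac12\big(1+aJ(\theta)/R\big),\qquad\text{so that}\qquad g(\tau|\theta)=\frac{\nabla J(\theta)}{1+aJ(\theta)/R}.\tag{3}$$
The expected return is $J$. Assumption 1 holds with $G=2\sqrt{2L\Delta}/R$ and $F=2L/R+G^2$.

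## 3 The Limits of Mirror Policy Optimization

### 3.1 A Lower Bound for Every Mirror Map

**Theorem 1 (Lower Bound).** *There are absolute constants $c,C,n_0>0$ with the following property. Let $1\le p\le2$, $n_0\le n\le d$ and $K\ge Cn^{1/q}\log^2n$. For every method of either kind below, there is a $C^\infty$ objective $J\in\mathcal F_p(L,\Delta)$ on which (1), with $g_k=\nabla J(\theta_k)$, has $\|\nabla J(\theta_k)\|_q>\epsilon$ for all $k\le N$.*

*(a) For a standard method, $N=cKn^{2/p-1}/\log^4n$.*

*(b) For an arbitrary mirror map and an arbitrary constant step size, $N=cKn^{1/p-1/2}/\log^2n$.*

The proof is in Appendix A.

**Corollary 1.** *Let $\epsilon$ be small, $d\ge n_0$, and $n=\min\{d,\lfloor e^{c'/\epsilon}\rfloor\}$ for a small absolute constant $c'$. For every mirror map and every constant step size, there is a two-action bandit satisfying Assumption 1 with $G=F=\bar R=1$ on which (1), with exact gradients, needs $\Omega(\epsilon^{-2}\sqrt n/\log^2n)$ iterations to reach $\|\nabla J\|_\infty\le\epsilon$. For standard methods the bound is $\Omega(\epsilon^{-2}n/\log^4n)$.*

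*Proof.* Apply Theorem 1 with $p=1$, $L=1/8$ and $\Delta=1/2$, and use (3) with $R=1$. ∎

On the same bandits, steepest ascent is greedy coordinate ascent and takes $\mathcal O(\epsilon^{-2})$ iterations.

**Remark 1 (Sampled gradients).** Theorem 1 also holds for every realization of single-trajectory SMD. As $R\to\infty$ in (3), $g(\tau|\theta)\to\nabla J(\theta)$ uniformly in $\tau$ and $\theta$. Since $\nabla\psi^*$ is continuous, the finitely many strict inequalities in the theorem persist for large $R$. The required $R$ depends on the method, but $L$, $\Delta$ and the bound $\|g\|_q\le2\sqrt{2L\Delta}$ do not. The same argument applies when (1) is driven by mini-batches or by the recursive estimator of Yang et al. [2022].

### 3.2 Methodology

The dual iterate $\nabla\psi(\theta_k)$ accumulates all past gradients. Suppose it has moved far along a dense random sign vector $v$. Changing one more dual coordinate then has little effect on $\theta_k$, on average. The reason is that a convex function cannot be strongly curved in all $n$ coordinates unless its gradient is large.

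Our objective places a gradient of size $\epsilon$ on two such coordinates. It alternates between them and changes their signs, which keeps the dual iterate near the ray through $v$. The alternation is driven by a much smaller gradient along $v$, typically of size $\epsilon/n^{1/p-1/2}$ up to logarithms. The return grows only through this small component. The main difficulty is that an arbitrary mirror map can respond very unevenly along the ray. We handle this with a cover whose intervals adapt to the map.

## 4 Convergence of Mirror Policy Optimization

### 4.1 The $p$-Norm Map: A Matching Upper Bound

**Theorem 2 (Convergence Rate).** *Let $1<p\le2$, $K\ge1$ and $J\in\mathcal F_p(L,\Delta)$. Suppose that, given the past, $g_k$ is unbiased and $\mathbb E\|g_k-\nabla J(\theta_k)\|_q^2\le\sigma^2$. Take $\psi=\frac12\|\cdot\|_p^2$ and $\theta_1=0$. There are a constant step size $\alpha\le(p-1)/L$ and a number*
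$$N\le C_p\Big(K^{1/(p-1)}+\frac{\sigma^2}{L\Delta}K^{2/(p-1)}\Big),$$
*both determined by $p,L,\Delta,\sigma,\epsilon$, such that a uniformly chosen iterate among $\theta_1,\dots,\theta_N$ is $\epsilon$-stationary with probability at least $0.9$.*

The proof is in Appendix B. Thus single-trajectory SMD needs $\mathcal O(\epsilon^{-4/(p-1)})$ trajectories, independently of $d$.

Let $\mathcal N_p(d,K)$ be the least $N$ for which some standard method, with exact gradients, has an $\epsilon$-stationary point among its first $N$ iterates on every $J\in\mathcal F_p(L,\Delta)$.

**Theorem 3 (Complexity of the Best Mirror Map).** *Let $K$ exceed a sufficiently large absolute constant.*

*(a) For $1<p<2$, put $T=\min\{Kd^{2/p-1},K^{1/(p-1)}\}$. Then $c_pT/\log^{2q}K\le\mathcal N_p(d,K)\le C_pT$.*

*(b) If $d\ge2$ and $K\ge C\log^2d$, then $cKd/\log^4d\le\mathcal N_1(d,K)\le3Kd$.*

*(c) For $2\le p\le\infty$, we have $cKd^{1-2/p}\le\mathcal N_p(d,K)\le3Kd^{1-2/p}$.*

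The proof is in Appendix C. In each case the Euclidean map or the $p$-norm map is optimal up to logarithms.

| Geometry | Gradient ascent | Best standard mirror method | Steepest ascent |
|---|---|---|---|
| $p=1$, $\epsilon\lesssim1/\log d$ | $d\,\epsilon^{-2}$ | $\widetilde\Theta(d\,\epsilon^{-2})$ | $\epsilon^{-2}$ |
| $1<p<2$ | $d^{2/p-1}\epsilon^{-2}$ | $\widetilde\Theta(\min\{d^{2/p-1}\epsilon^{-2},\epsilon^{-2/(p-1)}\})$ | $\epsilon^{-2}$ |
| $p\ge2$ | $d^{1-2/p}\epsilon^{-2}$ | $\Theta(d^{1-2/p}\epsilon^{-2})$ | $\epsilon^{-2}$ |

*Table 1: Iterations to reach $\|\nabla J\|_q\le\epsilon$ with exact gradients. The two baselines are upper bounds.*

For $p<5/3$ in high dimension, a standard method needs more than order $\epsilon^{-3}$ iterations even with no noise. Reducing the variance of $g_k$ therefore cannot give an $\mathcal O(\epsilon^{-3})$ guarantee for the true gradient.

### 4.2 Conditions for Convergence

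**Theorem 4 (Quadratic Growth).** *Consider (1) with $g_k=g(\tau_k|\theta_k)$ and $\tau_k\sim\pi_{\theta_k}$.*

*(a) Suppose Assumption 1 holds, $\psi$ is strongly convex, and $\psi(\theta)=\mathcal O(1+\|\theta\|^2)$. If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then almost surely*
$$\frac{\sum_{k\le N}\alpha_k\|\nabla J(\theta_k)\|^2}{\sum_{k\le N}\alpha_k}\longrightarrow0 .$$

*(b) For every $\kappa>0$, there are a strongly convex mirror map on $\mathbb R^3$ with $\psi(\theta)=\mathcal O(1+\|\theta\|^{2+\kappa})$, a bandit satisfying Assumption 1, and a starting point, such that $\|\nabla J(\theta_k)\|_2\ge1/2$ for all $k$. This holds for every realization and all step sizes $\alpha_k\in(0,1]$.*

The proof is in Appendix D.

**Remark 2 (Scope).** The lower bounds concern one fixed mirror map on $\mathbb R^d$. They do not cover momentum, restarts that re-center the map, or metrics built from the policy class, such as the Fisher metric. We do not claim that Theorem 1(b) or the noise term of Theorem 2 is tight.

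## 5 Related Works

### 5.1 Non-convex Mirror Descent

Ghadimi et al. [2016] bound the Bregman gradient using mini-batches. Yang et al. [2022] and Huang et al. [2022] study variance reduction for policies under this criterion. Zhang and He [2018] remove mini-batches. Fatkhullin and He [2024] obtain an $\mathcal O(\epsilon^{-4})$ bound for general mirror maps under a stronger Bregman criterion, which answers the convergence question in that sense. Their theorem applies to the example in Theorem 4(b), where the true gradient never becomes small. Zhang [2024] also exhibits a misleading Bregman measure in an unconstrained problem, and proves guarantees when the local condition number of the map is bounded. Theorems 2 and 4(a) need no such bound.

### 5.2 Lower Bounds

Chen et al. [2024] and Ding and Toh [2025] study spurious stationary points on the boundary of the domain. Anagnostides et al. [2026a,b] prove exponential lower bounds and non-convergence for follow-the-regularized-leader on constrained problems. Our domain has no boundary. Our bounds also have matching upper bounds, and they allow the map to be tuned to the accuracy. Carmon et al. [2020] prove an $\Omega(K)$ oracle bound in Euclidean geometry. Cheng et al. [2019] show that nonlinear mirror maps can beat every quadratic map on convex problems, in contrast with Theorem 3(b).

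That maps adapted to $\ell_1$ are ill-conditioned at each point is known; see Vansover-Hager et al. [2026]. Theorem 1 needs one smooth objective that exploits poor conditioning along an entire run. Fixing the objective during the run follows the resisting oracles of Nemirovsky and Yudin [1983], and our cover is of Whitney type. The upper bounds group steps into blocks, as in Bertsekas and Tsitsiklis [2000], and use the classical Mazur map.

## 6 Conclusion

We determined the cost of reaching a small gradient with the best standard mirror method in $\ell_p$ geometry, and the sharp growth exponent that guarantees convergence. For $p\ne2$, no such method attains the rate of steepest ascent. Under coordinatewise bounds on the policy, the gap is exponential. The exact trajectory complexity in the presence of noise remains open.

## References

- Anagnostides, I., Panageas, I., Patris, N., and Sandholm, T. (2026a). (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.
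- Anagnostides, I., Panageas, I., Patris, N., and Sandholm, T. (2026b). Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004.
- Ball, K., Carlen, E., and Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115.
- Bertsekas, D. and Tsitsiklis, J. (2000). Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184.
- Chen, H., Li, J., and So, A. M.-C. (2024). Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073.
- Cheng, C., Levy, D., and Duchi, J. (2019). Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.
- Ding, K. and Toh, K.-C. (2025). On exploration of an interior mirror descent flow for stochastic nonconvex constrained problem. arXiv:2507.15264.
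- Fatkhullin, I. and He, N. (2024). Taming nonconvex stochastic mirror descent with general Bregman divergence. *AISTATS*.
- Ghadimi, S., Lan, G., and Zhang, H. (2016). Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155.
- Huang, F., Gao, S., and Huang, H. (2022). Bregman gradient policy optimization. *ICLR*.
- Nemirovsky, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Papini, M., Binaghi, D., Canonaco, G., Pirotta, M., and Restelli, M. (2018). Stochastic variance-reduced policy gradient. *ICML*.
- Srebro, N., Sridharan, K., and Tewari, A. (2011). On the universality of online mirror descent. *NeurIPS*.
- Vansover-Hager, S., Schliserman, M., Schlisselberg, O., and Koren, T. (2026). Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431.
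- Yang, L., Zhang, Y., Zheng, G., Zheng, Q., Li, P., Huang, J., Wen, J., and Pan, G. (2022). Policy optimization with stochastic mirror descent. *AAAI*. arXiv:1906.10462.
- Zhang, J. (2024). Stochastic Bregman proximal gradient method revisited: Kernel conditioning and painless variance reduction. arXiv:2401.03155.
- Zhang, S. and He, N. (2018). On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization. arXiv:1806.04781.

## Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_p,C_p$ may depend on $p$. Logarithms are natural. We fix two $C^\infty$ functions $\varphi,\chi:\mathbb R\to[0,1]$:

- $\varphi=1$ on $[-0.6,0.6]$ and $\varphi=0$ outside $(-0.8,0.8)$;
- $\chi=1$ on $[-0.8,0.8]$ and $\chi=0$ outside $(-0.9,0.9)$.

## Appendix A: Proof of Theorem 1

We first treat a convex function with bounded gradient, which plays the role of $\psi^*$.

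**Lemma 1.** *There are absolute constants $\Lambda\ge1$ and $n_0$ with the following property. Let $2\le q\le\infty$, $n_0\le n\le d$, and*
$$\ell=\log n,\qquad D=n^{1/2-1/q},\qquad E\ge30\,n^{1/q}\ell^2,\qquad\lambda=ED/\ell^2 .$$
*Let $\Psi:\mathbb R^d\to[0,\infty)$ be convex and $C^1$, with $\Psi(0)=0$ and $\|\nabla\Psi\|_p\le\lambda$. Suppose $\Psi(y)\le20E^2$ whenever $\|y\|_q\le4E$. Let $a_k\in(0,1]$. Then there is a $\Lambda$-smooth $C^\infty$ function $f$, with range at most $\Lambda E$ and $\|\nabla f\|_q\le\Lambda$, such that the iteration*
$$y_1=0,\qquad x_k=\nabla\Psi(y_k),\qquad y_{k+1}=y_k+a_k\nabla f(x_k)\tag{4}$$
*has $\|\nabla f(x_k)\|_q>1/2$ for all $k\le En$.*

*Proof.* Put $\delta=n^{-1/2}$ and $\beta=n^{-1/q}=D\delta$. We may assume $\delta\le0.06$. Define
$$\tau_i=Ee^{\delta i}\quad(0\le i\le M=\lceil2\ell/\delta\rceil),\qquad\iota(t)=\delta^{-1}\log(t/E).$$
Thus $\iota(\tau_i)=i$ and $\tau_M\ge En^2$.

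**Step 1: Choose three directions.**

Choose $v$ uniformly among vectors supported in the first $n$ coordinates with exactly $\lfloor n/2\rfloor$ nonzero entries, each equal to $\pm\beta$. Choose two distinct basis vectors $v_0,v_1$ uniformly from the unused coordinates among the first $n$. Then $1/2<\|v\|_q\le1$. Set
$$B_i=\sum_{r=0}^1\big[\Psi(\tau_iv+\beta\tau_iv_r)+\Psi(\tau_iv-\beta\tau_iv_r)-2\Psi(\tau_iv)\big],\qquad b_i=\frac{B_i}{\delta\tau_i}.$$
Each bracket is nonnegative.

Let $v'=v\pm\beta v_r$ with a random sign, so $\|v'\|_q\le1$. Given $v'$, the added coordinate is uniform on its support. Convexity gives
$$\mathbb E[\Psi(\tau v')-\Psi(\tau v)]\le\tau\,\mathbb E\langle\nabla\Psi(\tau v'),v'-v\rangle=\frac{\tau\,\mathbb E\langle\nabla\Psi(\tau v'),v'\rangle}{\lfloor n/2\rfloor+1}\le\frac{2\tau\lambda}n .$$
Hence $\mathbb Eb_i\le8\lambda\delta$, and we can fix $v,v_0,v_1$ with
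$$\sum_{i=0}^Mb_i\le20\lambda\ell.\tag{5}$$

**Step 2: Control $\nabla\Psi$ near the ray.**

For $u\in\mathbb R^2$, let $\Gamma(t,u)=\Psi(tv+u_0v_0+u_1v_1)$, $z=\partial_t\Gamma$ and $\xi=\nabla_u\Gamma$. At the corresponding primal point $x$, we have $z=\langle v,x\rangle\in[-\lambda,\lambda]$ and $\xi_r=\langle v_r,x\rangle$. Write $m_i=z(\tau_i,0)$ and $\xi^i=\xi(\tau_i,0)$. The $m_i$ are nondecreasing, and convexity gives
$$0\le z(t,0)\le\frac{\Psi(4Ev)}{2E}\le10E\qquad(0\le t\le2E).\tag{6}$$

Call $(t,u)$ *good* if $0\le t\le\tau_M$, $\|u\|_\infty\le\beta t/8$, and $u=0$ when $t\le2E$. At a good point with $t\le2\tau_i$,
$$\tfrac12\beta\tau_i\|\xi-\xi^i\|_\infty\le B_i+(z-m_i)(t-\tau_i).\tag{7}$$

To see this, subtract from $\Gamma$ its tangent plane at $(\tau_i,0)$, obtaining a convex function $\tilde\Gamma\ge0$. By the definition of $B_i$ and convexity, $\tilde\Gamma(\tau_i,u')\le B_i$ whenever $\|u'\|_1\le\beta\tau_i$. The gradient inequality at $(t,u)$ then gives
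$$B_i\ge(z-m_i)(\tau_i-t)+\langle\xi-\xi^i,u'-u\rangle .$$
Since $\|u\|_1\le\beta\tau_i/2$, we may obtain $u'$ by moving either coordinate of $u$ by $\pm\beta\tau_i/2$. This proves (7).

**Step 3: Cover the values of $z$.**

Start from $c_0=-\lambda$ and put
$$w_j=1+\tfrac1{10}\min_i|c_j-m_i|,\qquad c_{j+1}=c_j+w_j,$$
stopping at the first center $c_j\ge\lambda$. Then $\sum_jw_j\le C\lambda$ and $|w_{j+1}-w_j|\le w_j/10$. It follows that the intervals $|z-c_j|\le0.6w_j$ cover $[-\lambda,\lambda]$. It also follows that the intervals $|z-c_j|<0.9w_j$ are disjoint for indices of equal parity. Define
$$U_j=[c_j-0.8w_j,\,c_j+0.8w_j],\qquad N_j=1+\#\{i:[m_i-b_i,m_i+b_i]\cap U_j\ne\emptyset\}.$$
Let $i(j)$ be the largest $i$ with $m_i\le c_j$, or $-1$ if there is none. Choose $i^*(j)\in\{i(j),i(j)+1\}\cap[0,M]$ so that $m_{i^*(j)}$ is a grid value nearest to $c_j$.

*Claim.* If $(t,u)$ is good, $t>2E$, $z(t,u)\in U_j$ and $N_j\le1/(2\delta)$, then
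$$|\iota(t)-i(j)|\le N_j+2,\qquad\|\xi-\xi^{i^*(j)}\|_\infty\le\frac{200}D\big(b_{i^*(j)}+w_jN_j\big).\tag{8}$$

Note that $N_j+3\le(\log2)/\delta\le\iota(t)\le M$.

Suppose $\iota(t)>i(j)+N_j+2$. There are at least $N_j$ integers $i\in[\iota(t)-1-N_j,\iota(t)-1]$. Each is a grid index with $m_i>c_j$ and $(1+\delta)\tau_i\le t\le2\tau_i$. By (7), $m_i-b_i\le z$. Since $z,c_j\in U_j$, the interval $[m_i-b_i,m_i+b_i]$ meets $U_j$. This contradicts the definition of $N_j$.

Suppose instead $\iota(t)<i(j)-N_j-2$. Each integer $i\in[\iota(t)+2,\iota(t)+2+N_j]$ is a grid index with $m_i\le c_j$ and $\tau_i-t\ge\delta\tau_i$. Now (7) gives $z\le m_i+b_i$, and we reach the same contradiction.

Finally, let $i=i^*(j)$. Then $|\iota(t)-i|\le N_j+3$, so $t\le2\tau_i$ and $|t-\tau_i|\le8\delta N_j\tau_i$. Also $|z-m_i|\le11w_j$. Hence (7) gives $\|\xi-\xi^i\|_\infty\le(2b_i+176w_jN_j)/D$, which proves the claim.

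**Step 4: Choose slopes and bound their total cost.**

Set $\Omega_j=1$ if $U_j$ meets $[0,10E]$. Otherwise set
$$\Omega_j=\min\Big\{1,\ \frac{200}D\Big(\ell N_j+\frac{b_{i^*(j)}}{w_j}\Big)\Big\}.$$
We show that
$$\sum_jw_j\Omega_j\le CE.\tag{9}$$

For any $i$ and $\rho\ge0$,
$$\sum\{w_j:U_j\cap[m_i-\rho,m_i+\rho]\ne\emptyset\}\le10(1+\rho).\tag{10}$$
Indeed, such a $j$ has $|c_j-m_i|\le\rho+w_j$ and $w_j\le1+|c_j-m_i|/10$, so $w_j\le2(1+\rho)$. The disjoint intervals $[c_j,c_j+w_j)$ therefore lie within distance $5(1+\rho)$ of $m_i$.

There are three contributions to (9).

*The indices with $U_j\cap[0,10E]\neq\emptyset$.* Since $m_0\in[0,10E]$, these contribute at most $CE$ by (10).

*The terms containing $N_j$.* By (10) and (5),
$$\sum_jw_jN_j\le C\Big(\lambda+M+\sum_ib_i\Big)\le C\ell(\lambda+\sqrt n).$$
They contribute at most $C\ell^2(\lambda+\sqrt n)/D=C(E+\ell^2n^{1/q})\le CE$.

*The sum $\sum_j\min\{w_j,200b_{i^*(j)}/D\}$.* Fix $i$ and put $X=200b_i/D$. Indices with $i^*(j)=i$ satisfy $|c_j-m_i|\le10w_j$. By (10), at most $C$ of them have $w_j$ in any one dyadic interval. Those with $w_j\le X$ therefore contribute at most $CX$, and those with $X<w_j\le DX$ contribute at most $C\ell X$. Each remaining one contributes at most $w_j/D$. Summing over $i$ and using (5) gives at most $C\ell^2\lambda/D=CE$.

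This proves (9).

**Step 5: Define the objective.**

Call $j$ *active* if $\Omega_j<1$. Let $[j]=j\bmod2$ and $h_j=\max\{1,w_j\Omega_j\}$. For signs $s_j\in\{-1,1\}$ to be chosen in Step 6, define
$$\Phi(z,\xi)=(1+\|\varphi'\|_\infty)\sum_j\Omega_j\int_{-\infty}^z\chi\Big(\frac{z'-c_j}{w_j}\Big)dz'+\sum_{j\text{ active}}s_jh_j\,\varphi\Big(\frac{z-c_j}{w_j}\Big)\sin\frac{\xi_{[j]}-\xi^{i^*(j)}_{[j]}}{h_j},$$
$$f(x)=\Phi\big(\langle v,x\rangle,\langle v_0,x\rangle,\langle v_1,x\rangle\big).$$

At each point at most two indices contribute to the derivatives, and $1\le h_j\le w_j$. Hence the first and second derivatives of $\Phi$ are bounded by an absolute constant. By (9), its range is at most $CE$. Since $v,v_0,v_1$ have $\ell_q$ norm at most $1$, the function $f$ has the stated regularity for every choice of signs.

Consider a good point. If $j$ is active and $z\in U_j$, then $t>2E$ by (6), and $N_j<D/200\le1/(2\delta)$. Thus (8) applies and gives $\|\xi-\xi^{i^*(j)}\|_\infty\le w_j\Omega_j$. The argument of the $j$-th sine therefore lies in $[-1,1]$. The $z$-derivative of that term has magnitude at most $\|\varphi'\|_\infty\Omega_j$. It follows that
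$$\partial_z\Phi\ge\sum_{j:\,z\in U_j}\Omega_j.\tag{11}$$
Moreover, $\partial_{\xi_r}\Phi$ comes from at most one active index $j$. It is either zero or has the sign $s_j$, and its magnitude is at most $1$.

Choose $j$ with $|z-c_j|\le0.6w_j$. If $j$ is active, then $|\partial_{\xi_{[j]}}\Phi|\ge\cos1>1/2$. Otherwise $\partial_z\Phi\ge1$ by (11). Since $v,v_0,v_1$ have disjoint supports, $\|\nabla f\|_q>1/2$ in both cases. It remains to keep the iterates good.

**Step 6: Choose the signs.**

Iteration (4) stays in the span of $v,v_0,v_1$. In coordinates it adds $a_k\nabla\Phi(z_k,\xi_k)$ to $(t_k,u_k)$, where $(z_k,\xi_k)=\nabla\Gamma(t_k,u_k)$. At the first step $k$ with $z_k\in U_j$, set $s_j=-1$ if $u_{k,[j]}>0$, and $s_j=1$ otherwise. This is consistent, because the $j$-th sine term has zero gradient at all earlier iterates. Signs that are never assigned equal $1$.

The first point is good. Suppose the first $k\le En$ points are good. By (11), $t_1\le\dots\le t_{k+1}$. Also $t_{k+1}\le Ck\le\tau_M$ for $n\ge n_0$. If $t_{k+1}\le2E$, then by (6) no active interval has been visited, so $u_{k+1}=0$.

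It remains to bound $u_{k+1,r}$. Suppose it is positive; the negative case is symmetric. Let $k_0\le k$ be the last index with $u_{k_0,r}\le0$. Let $P$ be the set of steps $l\in[k_0,k]$ at which this coordinate increases. Then $k_0\in P$, $t_{k_0}>2E$, and
$$u_{k+1,r}\le\sum_{l\in P}a_l .$$
Put $Y_l=1+\iota(t_l)-\iota(t_{k_0})$, which is nondecreasing in $l$.

A step $l\in P$ uses an active $j$ with $[j]=r$ and $s_j=1$. By the sign rule, $U_j$ was first visited at a step $l'\le k_0$. Applying (8) at $l'$ and at $l$ gives
$$Y_l\le1+\iota(t_l)-\iota(t_{l'})\le2N_j+5\le7N_j\le n .$$
By (11), $t_{l+1}-t_l\ge200a_l\ell N_j/D\ge28a_l\ell Y_l/D$. Consequently
$$Y_{l+1}-Y_l\ge\frac{t_{l+1}-t_l}{\delta t_{k+1}}\ge\mu a_lY_l,\qquad\mu=\frac{28\ell}{\beta t_{k+1}} .$$
Since $\beta t_{k+1}\ge60\ell^2$, we have $\mu\le1$, and hence $Y_{l+1}\ge Y_le^{\mu a_l/2}$. Multiply these inequalities over all steps of $P$ except the last, and use $Y_l\le n$ at the last. This gives
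$$\sum_{l\in P}a_l\le1+\frac{2\ell}\mu=1+\frac{\beta t_{k+1}}{14}\le\frac{\beta t_{k+1}}8 .$$
So the next point is good, and the lemma follows by induction. ∎

**Proof of Theorem 1.**

*Normalization.* Let $\Lambda'\ge\Lambda$ be a sufficiently large absolute constant. Put $\bar\alpha=\zeta/L$ in case (a), and let $\bar\alpha$ be the constant step size in case (b). Set
$$\rho=\frac{2\Lambda'\epsilon}L,\qquad E=\frac K{4\Lambda'^2},\qquad\tilde\psi(x)=\frac{D_\psi(\theta_1+\rho x,\theta_1)}{2\epsilon\rho\bar\alpha},\qquad J(\theta_1+\rho x)=2\epsilon\rho f(x).\tag{12}$$
If $f$ is $\Lambda'$-smooth with range at most $\Lambda'E$, then $J\in\mathcal F_p(L,\Delta)$ and $\nabla J=2\epsilon\nabla f$. Iteration (1) becomes (4) with $\tilde\psi^*$ in place of $\Psi$ and $a_k=\alpha_k/\bar\alpha\le1$. The hypothesis on $K$ gives the condition on $E$ in Lemma 1.

Define
$$\Psi(y)=\max_{\|x\|_p\le\lambda}\{\langle y,x\rangle-\tilde\psi(x)\}.$$
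The maximizer is unique, so $\Psi$ is convex and $C^1$ with $\|\nabla\Psi\|_p\le\lambda$. Also $0\le\Psi\le\tilde\psi^*$ and $\Psi(0)=0$. The iterations for $\Psi$ and $\tilde\psi^*$ agree as long as the latter satisfies $\|x_k\|_p\le\lambda$.

*Case (a).* Here $\tilde\psi$ is $\Lambda'$-strongly convex, so $\Psi(y)\le\|y\|_q^2/2$. Take $f$ from Lemma 1. Along the iteration for $\tilde\psi^*$, smoothness and strong convexity give
$$f(x_{k+1})-f(x_k)\ge\tfrac12\Lambda'\|x_{k+1}-x_k\|_p^2 .$$
Summing and applying Cauchy–Schwarz yields $\|x_k\|_p^2\le2Ek$. The two iterations therefore agree for
$$k\le\frac{\lambda^2}{2E}=\frac{En^{2/p-1}}{2\ell^4}\le En,$$
which proves (a).

*Case (b).* Here $a_k=1$. Say that the iteration for $\tilde\psi^*$ *jumps* at $k\ge2$ if, for some $w$ with $\|w\|_q=1$,
$$\langle w,x_k\rangle\ge1+\max_{l<k}\langle w,x_l\rangle .$$
Suppose this happens while all earlier gradients have norm above $1/2$. Put $g=-\nabla f(x_{k-1})-\nabla f(x_k)$, and add
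$$\chi(\langle w,x-x_k\rangle)\sin\langle g,x-x_k\rangle$$
to $f$. The earlier gradients are unchanged, and the gradient at $x_k$ becomes $-\nabla f(x_{k-1})$. Hence $y_{k+1}=y_{k-1}$, and the method cycles forever with gradients above $1/2$. When $\|\nabla f\|_q\le\Lambda$, the range and smoothness increase by absolute constants, which $\Lambda'$ absorbs. So it suffices either to prove the bound directly or to produce such a jump.

First suppose $\tilde\psi^*(y)>20E^2$ for some $\|y\|_q\le4E$. Put $w=y/\|y\|_q$ and $z(t)=\langle w,\nabla\tilde\psi^*(tw)\rangle$. Then $z$ is nondecreasing, $z(0)=0$ and $z(4E)>5E$. There is therefore a first positive integer $t\le\lceil4E\rceil$ with $z(t)-z(t-1)\ge1$, and it satisfies $z(t-1)\le5E$. Take $f(x)=A(\langle w,x\rangle)$, where $A'$ is a smooth cutoff equal to $1$ on $[0,5E]$ and to $0$ outside $[-1,5E+1]$. The iterates follow $y_k=(k-1)w$ and jump at $k=t+1$.

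Otherwise Lemma 1 applies to $\Psi$, and we take its $f$. If $\|x_k\|_p\le\lambda$ for all $k\le\lambda$, then the gradients exceed $1/2$ for all $k\le\lambda=En^{1/p-1/2}/\ell^2$, as required. If not, the first exit from the ball occurs within $\lambda$ steps. At some step no later than this exit, $\|x_k\|_p\ge1+\max_{l<k}\|x_l\|_p$. This is a jump, with $w$ a norming functional of $x_k$. All earlier gradients exceed $1/2$ by Lemma 1. ∎

## Appendix B: Proof of Theorem 2

Dividing $J$ by $L$ and $\psi$ by $\zeta$, and rescaling $\alpha_k,\epsilon,\Delta,\sigma$ accordingly, we may assume $L=\zeta=1$. Write $y_k=\nabla\psi(\theta_k)$ and $e_k=g_k-\nabla J(\theta_k)$.

Suppose the steps are grouped into consecutive *blocks* $j=0,1,\dots$, whose step sizes sum to $h_j\in[1/32,1/16]$. Let $X_j,Y_j$ be the primal and dual iterates at the start of block $j$. Let $\nu_j$ be the largest $\ell_q$ norm of a partial sum of $\alpha_ke_k$ within that block. Define
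$$Q_j=\langle Y_{j+1}-Y_j,X_{j+1}-X_j\rangle\ge\|X_{j+1}-X_j\|_p^2,\qquad W_j=Q_j+\nu_j^2,\qquad S_m=\sum_{j<m}W_j .$$
A *window* consists of $w$ consecutive blocks. It is *calm* if $w\sum W_j\le(\epsilon/100)^2$, the sum running over its blocks. Its *displacement* is the $\ell_q$ distance between its first and last dual iterates.

**Lemma 2.** *For any strongly convex mirror map, with this normalization:*

*(i) $S_m\le\Delta+9\sum_{j<m}\nu_j^2$.*

*(ii) Suppose every calm window among the first $m$ blocks has displacement less than $w\epsilon/100$. Then the fraction of steps in these blocks, weighted by $\alpha_k$, at which $\|\nabla J(\theta_k)\|_q>\epsilon$ is at most*
$$\frac2m\Big(\frac{10^4w^2S_m}{\epsilon^2}+w\Big).\tag{13}$$

*Proof.* **Step 1: Analyze one block.** Let $\rho$ be the largest distance from $X_j$ to an iterate of the block, including $X_{j+1}$. After a fraction $s$ of the block's total step size,
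$$y_k-Y_j=sh_j\nabla J(X_j)+r_k,\qquad\|r_k\|_q\le\nu_j+\rho/16 .$$
Thus $y_k$ is within $2\nu_j+\rho/8$ of $Y_j+s(Y_{j+1}-Y_j)$. Let $x(s)$ be the image of the latter point under $\nabla\psi^*$. Strong convexity and monotonicity give
$$\|x(s)-X_j\|_p^2\le s\langle Y_{j+1}-Y_j,x(s)-X_j\rangle\le Q_j .$$
Since $\nabla\psi^*$ is $1$-Lipschitz, $\rho\le\sqrt{Q_j}+2\nu_j+\rho/8$. Hence
$$\rho\le\tfrac87\big(\sqrt{Q_j}+2\nu_j\big)\le3\sqrt{W_j},\qquad\|r_k\|_q\le\tfrac87\nu_j+\tfrac1{14}\sqrt{Q_j}.$$
Smoothness now yields
$$h_j\big(J(X_{j+1})-J(X_j)\big)\ge Q_j-\Big(\tfrac87\nu_j+\tfrac1{14}\sqrt{Q_j}\Big)\sqrt{Q_j}-\tfrac1{32}Q_j\ge\tfrac12Q_j-2\nu_j^2 .$$
So $J(X_{j+1})-J(X_j)\ge8Q_j-64\nu_j^2$, and summing proves (i).

**Step 2: Analyze one window.** In a calm window, $\sum\sqrt{W_j}\le\epsilon/100$. Any two of its gradients therefore differ by at most $0.06\epsilon$, and $\sum\nu_j\le\epsilon/100$. If one gradient has norm above $\epsilon$, the displacement is at least
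$$0.94\,\epsilon w/32-\epsilon/100\ge w\epsilon/100 .$$
Under the hypothesis of (ii), calm windows thus contain only $\epsilon$-stationary iterates. Split the $m$ blocks into disjoint windows and fewer than $w$ leftover blocks. At most $10^4wS_m/\epsilon^2$ windows are not calm, and block weights differ by a factor of at most $2$. This gives (13). ∎

**Proof of Theorem 2.** We use the facts that $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$, and that its conjugate $V=\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth in $\ell_q$ [Ball et al., 1994].

**Step 1: Bound the displacement.** For $y\ne0$, differentiation and Cauchy–Schwarz give
$$\langle\nabla^2V(y)h,h\rangle=(q-1)\frac{\sum_i|y_i|^{q-2}h_i^2}{\|y\|_q^{q-2}}-(q-2)\frac{\big(\sum_i|y_i|^{q-2}y_ih_i\big)^2}{\|y\|_q^{2q-2}}\ge\frac{\sum_i|y_i|^{q-2}h_i^2}{\|y\|_q^{q-2}} .$$
Since $X_0=0$, for $j\le m$ we have $\|Y_j\|_q\le\varrho:=C_p\sqrt{mS_m}$. Let $\mathcal M(y)_i=\operatorname{sign}(y_i)|y_i|^{q/2}$ be the Mazur map. Integrating the Hessian bound along $[Y_j,Y_{j+1}]$ and applying Jensen's inequality gives
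$$\|\mathcal M(Y_{j+1})-\mathcal M(Y_j)\|_2^2\le C_p\varrho^{q-2}Q_j .$$
Coordinatewise, $\|y-y'\|_q^q\le2^{q-2}\|\mathcal M(y)-\mathcal M(y')\|_2^2$. By the triangle inequality and Cauchy–Schwarz, the displacement $Z$ of a calm window satisfies
$$Z^q\le C_p\varrho^{q-2}\,w\sum Q_j\le C_p(mS_m)^{(q-2)/2}\epsilon^2.\tag{14}$$

**Step 2: Choose the parameters.** Use $m$ blocks, each with $b=\max\{1,\lceil m\sigma^2/\Delta\rceil\}$ steps of size $1/(16b)$. Smoothness of $V$ and Doob's inequality give $\mathbb E\nu_j^2\le C_p\sigma^2/b$. By Lemma 2(i) and Markov's inequality, with probability at least $0.95$ we have $S_m\le\bar S:=C_p\Delta$, where $C_p\ge1$.

On this event, take $w=\lfloor10^{-3}\epsilon\sqrt{m/\bar S}\rfloor$ and $m=\lceil C'_pK^{q-1}\rceil$. For $C_p'$ large, $w\ge1$ and
$$(w\epsilon/100)^q\ge c_p\epsilon^{2q}(m/\bar S)^{q/2}.$$
The ratio of this quantity to the bound in (14) is at least $c_pm(\epsilon^2/\bar S)^{q-1}$, which exceeds $1$ for $C_p'$ large. Lemma 2(ii) applies, and (13) is below $0.05$. The total failure probability is therefore at most $0.1$.

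Finally, $N=mb\le m+m^2\sigma^2/\Delta$ and $q-1=1/(p-1)$. Undoing the normalization gives the theorem, with $\alpha=(p-1)/(16bL)$. ∎

## Appendix C: Proof of Theorem 3

The upper bounds are (2) and Theorem 2 with $\sigma=0$.

**Step 1: An objective that is linear along the run.** Use the normalization (12), for any $p$. The function $\tilde\psi^*$ is $1$-smooth in $\ell_q$. Let $n\le d$ and $s>0$. Choose signs one at a time so that each first-order term is nonpositive. This gives $\omega\in\{-1,1\}^n\times\{0\}^{d-n}$ with $\tilde\psi^*(s\omega)\le ns^2/2$.

Take $T_0=En^{1-2/p}/2$, $s=2T_0n^{-1/q}$ and $w=n^{-1/q}\omega$. For $0\le t\le T_0$,
$$0\le\langle w,\nabla\tilde\psi^*(tw)\rangle\le\frac{\tilde\psi^*(2T_0w)}{T_0}\le2T_0n^{1-2/q}=E .$$
Let $f(x)=A(\langle w,x\rangle)$, where $A'$ is a smooth cutoff equal to $1$ on $[0,E]$ and to $0$ outside $[-1,E+1]$. Since $a_k\le1$, the gradient equals $w$ for all $k\le T_0$. Taking $n=d$ proves (c). Taking $n=1$ gives $\mathcal N_p\ge cK$ for every $p$.

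**Step 2: Apply Theorem 1(a).** For (b), take $n=d$. For (a), take
$$n=\min\big\{d,\lfloor(c_pK/\log^2K)^q\rfloor\big\}$$
with $c_p$ small. Then $\log n\le q\log K$, the hypothesis on $K$ holds, and
$$Kn^{1-2/q}/\log^4n\ge c_pT/\log^{2q}K .$$
If $n<n_0$, then $d$ or $K$ is bounded in terms of $p$, and the bound $cK$ from Step 1 suffices. ∎

## Appendix D: Proof of Theorem 4

**Part (a).** All norms on $\mathbb R^d$ are equivalent, so we use Lemma 2 with $p=2$. After normalizing and discarding finitely many steps, $\alpha_k\le1/32$, and the steps can be grouped into infinitely many blocks. The noise is bounded by Assumption 1. Doob's inequality and $\sum\alpha_k^2<\infty$ give $\mathbb E\sum_j\nu_j^2<\infty$. By Lemma 2(i), $S_\infty<\infty$ almost surely.

On this event, Cauchy–Schwarz applied to the tail of the series gives $\sum_{j<m}\sqrt{Q_j}=o(\sqrt m)$. A convex function of quadratic growth has a gradient of linear growth. Hence $\max_{j\le m}\|Y_j\|=o(\sqrt m)$.

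Fix $\epsilon,a>0$ and take $w=\lceil a\sqrt m\rceil$. For large $m$, every window has displacement below $w\epsilon/100$. By (13), the weighted fraction of steps with gradient above $\epsilon$ has upper limit at most $2\cdot10^4a^2S_\infty/\epsilon^2$. Letting $a\to0$ shows that this fraction tends to zero. Since $\nabla J$ is bounded and $\epsilon$ is arbitrary, (a) follows.

**Part (b). Step 1: Construct the mirror map.** Choose $a\in(1/2,1)$ with $2a/(2a-1)\le2+\kappa$, and choose $1<r<b<1/a$. For a large integer $m$, define on $\mathbb R\times\mathbb R^2$
$$\Psi(t,u)=\tfrac12(P^m+Q^m)^{1/m},\qquad P=t^2,\qquad Q=(1+|u|^2)^a .$$

The functions $P$ and $Q$ are strictly convex in their respective variables. The $\ell_m$ norm is convex and strictly increasing on the nonnegative quadrant. Hence $\Psi$ is strictly convex.

The Hessian of $\Psi$ is bounded. Indeed, $P$ and $Q$ have bounded Hessians, $|\nabla P|^2+|\nabla Q|^2\le16\Psi$, and the $\ell_m$ norm has bounded gradient and Hessian $\mathcal O(1/\Psi)$ at $(P,Q)$.

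Finally, $\Psi\ge\frac12\max\{t^2,|u|^{2a}\}$. By conjugacy, $\psi=\Psi^*$ is a strongly convex mirror map with growth exponent at most $2a/(2a-1)$.

Write $\theta=(z,\xi)=\nabla\Psi(t,u)$. On the region $\mathcal H=\{t\ge t_1,\ |u|\le t^b\}$, we have $Q/P\le2t^{2ab-2}$. Moreover,
$$|z-t|\le t(Q/P)^m,\qquad|\xi|\le|u|(Q/P)^{m-1}.$$
Fix $m$ so that both bounds are $\mathcal O(t^{-4})$. All implied constants below are independent of the large number $t_1$.

**Step 2: Construct the objective.** Let $\eta(z)=(1+z^2)^{-r/2}$ and
$$J(z,\xi)=\int_0^z\eta(s)\,ds+\sin\xi_1\cos z+\sin\xi_2\sin z .$$
Since $r>1$, this function and its first two derivatives are bounded. Realize it by the bandit (3). Every sampled gradient is then $\nabla J$ times a factor in $[2/3,2]$.

Identify $\mathbb R^2$ with $\mathbb C$. On $\mathcal H$,
$$\partial_zJ=\eta(t)+\mathcal O(t^{-4}),\qquad\nabla_\xi J=e^{it}+\mathcal O(t^{-4}).$$
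In particular $\|\nabla J\|_2\ge1/2$ there.

**Step 3: Show that the iterates stay in $\mathcal H$.** Start at $\theta_1=\nabla\Psi(t_1,0)$. From a dual point $(t_k,u_k)\in\mathcal H$, a step has the form
$$t_{k+1}-t_k=a_k\eta(t_k)\big(1+\mathcal O(t_k^{r-4})\big)>0,\qquad u_{k+1}-u_k=a_k\big(e^{it_k}+\mathcal O(t_k^{-4})\big),$$
with $0<a_k\le2$. Put $\omega(t)=ie^{it}/\eta(t)$. Then $\omega'=-e^{it}/\eta+\mathcal O(t^{r-1})$ and $\omega''=\mathcal O(t^r)$.

In the increment of $u+\omega(t)$, the two terms $\pm a_ke^{it_k}$ cancel. By Taylor's formula and $r<2$, what remains is
$$\mathcal O\big(a_kt_k^{r-4}+t_k^{r-1}(t_{k+1}-t_k)+t_k^r(t_{k+1}-t_k)^2\big)=\mathcal O\big(t_k^{r-1}(t_{k+1}-t_k)\big).$$
Summing gives $|u_{k+1}|=\mathcal O(t_{k+1}^r)$. Since $r<b$, this is at most $t_{k+1}^b$ when $t_1$ is large. By induction every iterate lies in $\mathcal H$, which proves (b). ∎
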